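\documentclass[3p,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rd}{{\rm d}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{remark}{Remark}

\journal{}

\begin{document}

\begin{frontmatter}

\title{An Elementary Proof of the Existence Criterion for $\ell^p$ Norm Based
Representations of Max-Stable Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $1<p<\infty$, a simple max-stable process on a countable index set has an
$\ell^p$ norm based representation if and only if its stable tail dependence
functions, evaluated at the $p$-th roots of their arguments, are conditionally
negative definite. This criterion is due to Oesting, whose proof rests on
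harmonic analysis on semigroups and on the representation theory of stable
processes. We give a self-contained proof that needs neither. An explicit
formula, derived from the binomial theorem, approximates every stable tail
dependence function by finite linear combinations of weighted $\ell^p$ norms.
Negative definiteness makes the coefficients non-negative, and a weak limit then
yields the spectral process.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Max-stable processes are the standard models for extreme events in space and
time. As their margins can be standardized, it is enough to study \emph{simple}
max-stable processes $X=\{X(s),\,s\in S\}$. These satisfy
$\PP(X(s)\le x)=e^{-1/x}$ for $x>0$ and, for every $m\in\NN$, the pointwise
maximum of $m$ independent copies of $X$ has the law of $mX$. Throughout, the
index set $S$ is countable. \citet{dehaan84} showed that every such process has
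the law of
\begin{equation} \label{eq:dehaan}
 \max_{i\in\NN} A_iV_i(s), \qquad s\in S.
\end{equation}
Here, the $A_i$ are the points of a Poisson process on $(0,\infty)$ with
intensity $a^{-2}\rd a$, and the $V_i$ are independent copies of a non-negative
process with unit means.
\medskip

Motivated by the model of \citet{reich-shaby-12}, \citet{oesting} replaced the
maximum in \eqref{eq:dehaan} by an $\ell^p$ norm and added a noise factor. For
$p\in(1,\infty)$, consider
\begin{equation} \label{eq:repr}
 \tilde X(s)=\frac{U(s)}{\Gamma(1-p^{-1})}
 \Big(\sum\nolimits_{i\in\NN}A_i^pW_i(s)^p\Big)^{1/p}, \qquad s\in S,
\end{equation}
where $\PP(U(s)\le u)=\exp(-u^{-p})$ for $u>0$, and the $W_i$ are copies of a
non-negative process $W$ with $\EE W(s)=1$ for all $s\in S$. The Poisson
process, the variables $U(s)$ and the processes $W_i$ are all independent. We
say that $X$ has an \emph{$\ell^p$ norm based representation} if it has the law
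of $\tilde X$ for some such $W$. The main result of \citet[Thm.~3]{oesting}
characterizes these processes by conditional negative definiteness of their
power-transformed stable tail dependence functions.
\medskip

The difficult part is to construct $W$. The original proof applies Schoenberg's
theorem and the multivariate Laplace representation of positive definite
functions \citep[Thms.~3.2.2 and 4.4.7]{BCR84}. It assembles the resulting laws
into a process by Kolmogorov's theorem and shows that this process is stable. It
then obtains $W$ from the integral and series representations of stable
processes \citep[Thms.~13.1.2 and 3.10.1]{ST94}. One could instead start from
the L\'evy--Khintchine formula on semigroups and decompose the L\'evy measure in
polar coordinates, in the spirit of \citet{DMZ08} and \citet{EM15}, but the main
step would again be left to an integral representation theorem. Mixtures of
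weighted $\ell^p$ norms have also been studied geometrically, in connection with
one-sided stable laws, by \citet{molchanov07} and \citet{MN18}.
\medskip

In this paper, we construct $W$ directly, as a weak limit of finitely supported
laws given by finite differences of the stable tail dependence function. No
stable law, L\'evy measure or representation theorem occurs, not even
\eqref{eq:dehaan}. Beyond calculus and elementary probability, we use two
textbook facts:
\begin{itemize}
 \item[(a)] A Poisson process with points $\xi_i$ and intensity $\Lambda$
   satisfies $\EE\exp(-\sum_i h(\xi_i))=\exp(-\int(1-e^{-h})\,\rd\Lambda)$ for
   measurable $h\ge0$. Attaching i.i.d.\ marks to the points gives a Poisson
   process with the product intensity \citep[Sections~3.2 and 5.2]{kingman93}.
 \item[(b)] Every sequence of probability measures on a compact metrizable space
   has a weakly convergent subsequence \citep[Thm.~5.1]{billingsley99}.
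\end{itemize}

Several of the ideas are classical. Finite differences and Bernstein polynomials
are the traditional tools for Hausdorff's moment problem \citep{HS33}. The link
between negative definiteness and the signs of finite differences is well known
\citep[Section~4.6]{BCR84}, and \citet{MS84} proved equivalences of this type
without integral representations. \citet{ressel13} characterized stable tail
dependence functions by sign conditions on differences. Turning a homogeneous
exponent into a generating function is familiar from discrete stability
\citep{DMZ11}. What we add is an average of the Bernstein expansion over all
scales, which uses homogeneity to produce $\ell^p$ norms in a single step.
\medskip

Section~\ref{sec:stdf} restates the problem in terms of stable tail dependence
functions. Section~\ref{sec:approx} contains the approximation formula, and the
criterion is proved in Section~\ref{sec:existence}.

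\section{Reduction to Stable Tail Dependence Functions} \label{sec:stdf}

From now on, we fix $p\in(1,\infty)$ and put $\alpha=1/p$ and
$c=\Gamma(1-\alpha)/\alpha$. Integration by parts gives
\begin{equation} \label{eq:gamma}
 \int_0^\infty(1-e^{-tb})\,t^{-1-\alpha}\,\rd t=c\,b^\alpha, \qquad b\ge0.
\end{equation}

Let $\mathcal F$ be the set of finitely supported functions $x:S\to[0,\infty)$.
The law of a simple max-stable process $X$ is determined by its stable tail
dependence function
$$ l(x)=-\log\PP\big(x(s)X(s)\le1\text{ for all }s\in S\big),
   \qquad x\in\mathcal F. $$
Max-stability means that $l(mx)=m\,l(x)$ for $m\in\NN$. As $l$ is monotone, it
follows that $l(tx)=t\,l(x)$ for all $t>0$. By the union bound,
$$ |e^{-t\,l(x)}-e^{-t\,l(y)}|\le\sum\nolimits_{s}|e^{-tx(s)}-e^{-ty(s)}|,
   \qquad t>0. $$
Taking $y=0$ and $t$ small shows that $l$ is finite. Dividing by $t$ and letting
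$t\searrow0$ then gives $|l(x)-l(y)|\le\sum_s|x(s)-y(s)|$.

For pairwise distinct $s_1,\ldots,s_n\in S$, we regard the restriction of $l$ to
functions supported in $\{s_1,\ldots,s_n\}$ as a function $l_{s_1,\ldots,s_n}$
on $[0,\infty)^n$, and we set
\begin{equation} \label{eq:f}
 f(x)=l_{s_1,\ldots,s_n}(x_1^\alpha,\ldots,x_n^\alpha),
 \qquad x\in[0,\infty)^n.
\end{equation}
The properties of $l$ translate into $f\ge0$, $f(0)=0$ and
\begin{equation} \label{eq:basic}
 f(tx)=t^\alpha f(x), \qquad
 |f(x)-f(y)|\le\sum_{j=1}^n|x_j^\alpha-y_j^\alpha|
            \le\sum_{j=1}^n|x_j-y_j|^\alpha.
\end{equation}

The following computation is that of \citet[Thm.~1]{oesting}; we include it for
completeness. We write $x\circ w$ for the pointwise product of $x$ and $w$.

\begin{proposition} \label{prop:fidi}
 The process $\tilde X$ in \eqref{eq:repr} is a.s.\ finite and simple
 max-stable, with stable tail dependence function $x\mapsto\EE\|x\circ W\|_p$.
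\end{proposition}
\begin{proof}
 Let $x\in\mathcal F$ and $R_i=\|x\circ W_i\|_p/\Gamma(1-\alpha)$. We condition
 on the $A_i$ and $W_i$, allowing infinite sums for the moment, and then apply
 (a):
 \begin{align*}
  -\log\PP\big(x(s)\tilde X(s)\le1\text{ for all }s\big)
  &=-\log\EE\exp\Big(-\sum\nolimits_iA_i^pR_i^p\Big)\\
  &=\EE\int_0^\infty(1-e^{-a^pR_1^p})\,a^{-2}\,\rd a
   =\EE\|x\circ W\|_p.
 \end{align*}
 The last step is \eqref{eq:gamma} with $t=a^p$. For $x$ supported at one site,
 this shows that $\tilde X(s)$ is unit Fr\'echet and, in particular, finite.
 Max-stability follows from the homogeneity of the norm.
\end{proof}

Thus, $X$ has an $\ell^p$ norm based representation if and only if there is a
non-negative process $W$ with
\begin{equation} \label{eq:goal}
 l(x)=\EE\|x\circ W\|_p \qquad\text{for all }x\in\mathcal F.
\end{equation}
The condition $\EE W(s)=1$ is contained in \eqref{eq:goal}, since $l$ equals $1$
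at the indicator function of $s$.

\section{Approximation by Weighted $\ell^p$ Norms} \label{sec:approx}

We now show that every stable tail dependence function is approximately of the
form \eqref{eq:goal} if signed weights are allowed. Let $e_1,\ldots,e_n$ be the
standard basis of $\RR^n$ and $\one=(1,\ldots,1)$. We use the commuting shift
and difference operators
$$ T_jh(x)=h(x+e_j), \qquad D_j=I-T_j, \qquad
   D^k=D_1^{k_1}\cdots D_n^{k_n}, \quad k\in\NN_0^n. $$
For an integer $N\ge2$ and $k\in J_N=\{0,\ldots,N\}^n\setminus\{0\}$, put
\begin{equation} \label{eq:coef}
 \mu_k=-\binom{N}{k_1}\cdots\binom{N}{k_n}\,(D^kf)(N\one-k), \qquad
 \lambda_k=\frac{c\,\mu_k}{N^\alpha\log N}.
\end{equation}

\begin{proposition} \label{prop:approx}
 Let $X$ be any simple max-stable process, $p\in(1,\infty)$, and let $f$ be
 given by \eqref{eq:f}. Then, with $C=4/\alpha+1/(1-\alpha)$,
 $$ \Big|f(x)-\sum\nolimits_{k\in J_N}\lambda_k\langle k,x\rangle^\alpha\Big|
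    \le\frac{Cn}{\log N}, \qquad x\in[0,1]^n,\ N\ge2. $$
\end{proposition}
\begin{proof}
 Fix $x\in[0,1]^n$. For $t\ge0$, let $q_j=e^{-tx_j}$ and let $Z(t)$ be a vector
 with independent components $Z_j(t)\sim\mathrm{Bin}(N,1-q_j)$. As
 $q_jI+(1-q_j)T_j=T_j+q_jD_j$, the binomial theorem yields
 $$ \EE f(Z(t))=\Big[\prod\nolimits_{j=1}^n(T_j+q_jD_j)^Nf\Big](0)
    =f(N\one)-\sum\nolimits_{k\in J_N}\mu_ke^{-t\langle k,x\rangle}. $$
 The left-hand side vanishes at $t=0$, so that
 $\EE f(Z(t))=\sum_k\mu_k(1-e^{-t\langle k,x\rangle})$. We integrate this
 identity against $N^{-\alpha}t^{-1-\alpha}\,\rd t$. With $Y(t)=Z(t)/(Nt)$,
 homogeneity and \eqref{eq:gamma} give
 \begin{equation} \label{eq:average}
  \int_0^\infty\EE f(Y(t))\,\frac{\rd t}{t}
  =\log N\sum\nolimits_{k\in J_N}\lambda_k\langle k,x\rangle^\alpha.
 \end{equation}

 It remains to see that the integral is $f(x)\log N$ up to a bounded error. Note
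 that $\mathrm{Var}\,Z_j(t)\le\EE Z_j(t)\le Nt$, and that
 $f(y)\le\sum_jy_j^\alpha$ by \eqref{eq:basic}.
 \begin{itemize}
  \item For $t\le1/N$, we use $Z_j(t)^\alpha\le Z_j(t)$ to get
    $\EE f(Y(t))\le n(Nt)^{1-\alpha}$. This range contributes at most
    $n/(1-\alpha)$.
  \item For $t\ge1$, we have $Y_j(t)\le1/t$ and hence
    $\EE f(Y(t))\le nt^{-\alpha}$. This range contributes at most $n/\alpha$.
  \item For $1/N<t<1$, the variable $Y_j(t)$ has variance at most $1/(Nt)$, and
    its mean $(1-e^{-tx_j})/t$ is within $t$ of $x_j$. By \eqref{eq:basic} and
    Jensen's inequality,
    $$ |\EE f(Y(t))-f(x)|\le\sum\nolimits_{j=1}^n\big(\EE|Y_j(t)-x_j|\big)^\alpha
       \le n\big((Nt)^{-\alpha/2}+t^\alpha\big). $$
    This range contributes $f(x)\log N$, with an error of at most $3n/\alpha$.
 \end{itemize}
 Dividing \eqref{eq:average} by $\log N$ completes the proof.
\end{proof}

\section{The Existence Criterion} \label{sec:existence}

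The equivalence of (i) and (ii) below is Theorem~3 in \citet{oesting}. The
intermediate condition (iii) says that all the coefficients in \eqref{eq:coef}
are non-negative.

\begin{theorem} \label{thm:main}
 Let $X$ be a simple max-stable process on a countable set $S$, and let
 $p\in(1,\infty)$. The following statements are equivalent:
 \begin{itemize}
  \item[(i)] $X$ has an $\ell^p$ norm based representation \eqref{eq:repr}.
  \item[(ii)] For all $n\in\NN$ and pairwise distinct $s_1,\ldots,s_n\in S$, the
    function $f$ in \eqref{eq:f} is conditionally negative definite on the
    semigroup $[0,\infty)^n$. That is,
    $$ \sum_{i=1}^m\sum_{j=1}^ma_ia_jf(x^{(i)}+x^{(j)})\le0 $$
    whenever $m\in\NN$, $x^{(1)},\ldots,x^{(m)}\in[0,\infty)^n$ and
    $a_1,\ldots,a_m\in\RR$ sum to zero.
  \item[(iii)] Each of these functions satisfies $D^kf(z)\le0$ for all
    $k,z\in\NN_0^n$ with $k\ne0$.
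 \end{itemize}
\end{theorem}
\begin{proof}
 Firstly, we show that (i) implies (ii). By \eqref{eq:goal}, we have
 $f(x)=\EE\langle x,v\rangle^\alpha$ with the random vector
 $v=(W(s_j)^p)_{j=1}^n$. If $\sum_ia_i=0$, then \eqref{eq:gamma} gives
 $$ \sum_{i,j}a_ia_jf(x^{(i)}+x^{(j)})
    =-\frac1c\,\EE\int_0^\infty
     \Big(\sum\nolimits_ia_ie^{-t\langle x^{(i)},v\rangle}\Big)^2
     t^{-1-\alpha}\,\rd t\le0. $$

 Secondly, we show that (ii) implies (iii). Let $k\ne0$ and expand
 $D^kh(x)=\sum_ua_uh(x+u)$, a finite sum over $u\in\NN_0^n$. Since $D^k$
 annihilates constants, $\sum_ua_u=0$. Hence, by (ii),
 $$ D^{2k}f(x)=\sum\nolimits_{u,u'}a_ua_{u'}
    f\big((\tfrac x2+u)+(\tfrac x2+u')\big)\le0, \qquad x\in[0,\infty)^n. $$
 We descend from $2k$ to $k$ by lowering one coordinate at a time. No coordinate
 is ever lowered to zero, so it suffices to prove that
 $$ \nu_j\ge1\ \text{ and }\ D^{\nu+e_j}f\le0
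    \quad\Longrightarrow\quad D^\nu f\le0, \qquad \nu\in\NN_0^n. $$
 The hypothesis says that $D^\nu f(x+re_j)$ is non-decreasing in $r\in\NN_0$. As
 $\nu_j\ge1$, this quantity is a fixed linear combination of values $D_jf(y)$
 with $y_j\ge r$. By \eqref{eq:basic}, these satisfy
 $|D_jf(y)|\le(r+1)^\alpha-r^\alpha$, which tends to $0$ because $\alpha<1$. A
 non-decreasing sequence with limit $0$ is non-positive, so $D^\nu f(x)\le0$.

 Finally, we show that (iii) implies (i). Choose non-empty finite sets
 $S_1\subseteq S_2\subseteq\ldots$ with union $S$, and numbers $b(s)>0$ with
 $\sum_{s\in S}b(s)\le1/2$. Fix $r\in\NN$, write $S_r=\{s_1,\ldots,s_n\}$ and
 take $N$ so large that $Cn/\log N\le1/r$. By (iii), all $\lambda_k$ are
 non-negative. For each $k\in J_N$ with $\lambda_k>0$, define $w_k\in\mathcal F$
 by $w_k(s_j)=\lambda_kk_j^\alpha$ and $w_k=0$ outside $S_r$.
 Proposition~\ref{prop:approx}, applied at $(x(s_j)^p)_{j=1}^n$, becomes
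 \begin{equation} \label{eq:finite}
  \Big|l(x)-\sum\nolimits_k\|x\circ w_k\|_p\Big|\le\frac1r
  \qquad\text{for all }x:S\to[0,1]\text{ supported in }S_r.
 \end{equation}
 Taking for $x$ the indicator function of a site gives $\sum_kw_k(s)\le2$ for
 all $s$. Therefore, the positive numbers $\pi_k=\sum_sb(s)w_k(s)$ have sum at
 most $1$. Let $W^{(r)}$ be a random function with law
 $$ \sum\nolimits_k\pi_k\,\delta_{w_k/\pi_k}
    +\Big(1-\sum\nolimits_k\pi_k\Big)\delta_0. $$
 Then, $\EE\|x\circ W^{(r)}\|_p=\sum_k\|x\circ w_k\|_p$, and $W^{(r)}$ takes
 values in the compact metrizable space $K=\prod_{s\in S}[0,1/b(s)]$, which does
 not depend on $r$. By (b), a subsequence of $(W^{(r)})_{r\in\NN}$ converges in
 distribution to a $K$-valued process $W$. For $x\in\mathcal F$, the map
 $w\mapsto\|x\circ w\|_p$ is bounded and continuous on $K$. Thus,
 \eqref{eq:finite} yields $l(x)=\EE\|x\circ W\|_p$ for all $x\in\mathcal F$
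 bounded by $1$, and by homogeneity for all $x\in\mathcal F$. This is
 \eqref{eq:goal}, which implies (i) by Proposition~\ref{prop:fidi}.
\end{proof}
\medskip

\begin{remark}
 The sums $\sum_k\|x\circ w_k\|_p$ in \eqref{eq:finite} are the stable tail
 dependence functions of models of the type of \citet{reich-shaby-12} on $S_r$,
 except that the weights sum to $1$ only up to an error of $1/r$. So the proof
 also supplies explicit finite approximations of every process satisfying (i).
 The error bound is only of order $1/\log N$, and we do not propose the formula
 as a numerical method.
\end{remark}

\end{document}
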